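# Divergence radii and the exact entanglement-assisted simulation of classical-quantum channels

Claude

*Autonomous unpublished manuscript*

### Abstract

With shared entanglement and classical communication, rejection sampling simulates a classical-quantum channel except on an event of small probability. We show how to remove this event, and we determine the communication rate of simulations that are exact, never abort, and use a single message of fixed length. For a channel $W$ with finite-dimensional output and inputs of constant composition $P$, the optimal rate is

$$
\chi_\infty^*(W,P)\qquad\text{or}\qquad \max\{\chi_\infty^*(W,P),\ \chi_{\rm rk}(W,P)\},
$$

according to whether the shared state may be infinite-dimensional or must be finite-dimensional. Here $\chi_\infty^*$ is the $P$-weighted max-Rényi radius, and $\chi_{\rm rk}$ is a single-letter radius of the supports of the output states. The amount of entanglement is not restricted.

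In particular, any product of known pure qubit states can be prepared remotely, exactly and with certainty, at one bit per qubit. This uses infinite-dimensional entanglement; finite dimension suffices for states from a fixed finite set. We also prove that the entanglement-assisted chromatic number of a graph, regularized over disjunctive powers, equals its projective rank when the entanglement is finite-dimensional. For some graphs, infinite-dimensional entanglement gives a strictly smaller value.

## I. Introduction

Let $W:\mathcal X\to\mathcal S(\mathcal H)$ be a classical-quantum channel with $\dim\mathcal H<\infty$. To simulate $n$ uses of $W$, a sender who knows $\underline x=(x_1,\dots,x_n)$ transmits a classical message, and the receiver has to end up with the state $W(x_1)\otimes\dots\otimes W(x_n)$. If the parties share entanglement and a vanishing error is tolerated, the optimal rate is the Holevo capacity, by the quantum reverse Shannon theorem [1, 2].

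We consider the zero-error version of the problem. The output must be exactly right for every input, the message has a fixed length, and the receiver sends nothing back.

A lower bound comes from channel coding. Mosonyi and Ogawa [3] proved that the strong converse exponent of codes with rate $R$ and constant composition $P$ is

$$
\mathrm{sc}(W,R,P)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[R-\chi_\alpha^*(W,P)\big],\qquad
\chi_\alpha^*(W,P)=\inf_\sigma\sum_xP(x)D_\alpha^*(W(x)\|\sigma),
\tag{I.1}
$$

where $D^*_\alpha$ is the sandwiched Rényi divergence. An exact simulation at rate $r$ forces $\mathrm{sc}(W,R,P)\ge R-r$. Letting $R\to\infty$ in (I.1) gives $r\ge\chi_\infty^*(W,P)$. The question is whether this end point of the family of weighted radii is the only obstruction to exact simulation.

For unconstrained inputs, the corresponding bound is known to be tight in two settings. Cubitt, Leung, Matthews and Winter [4] attained it for classical channels, using shared randomness. Duan and Winter [5] attained it for quantum channels, using arbitrary non-signalling correlations.

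With entanglement alone, the bound is attained by rejection sampling [6, 7, 8], but that protocol may abort. Classically, one can fix the shared randomness to a value for which no input aborts. This argument does not carry over to an entangled state, because the failure events of different inputs do not commute.

The case where the outputs are all pure states is known as remote state preparation. Lo [9] conjectured that it costs two bits per qubit, as teleportation does. Bennett et al. [6] achieved one bit per qubit by allowing a small probability of failure. Leung and Shor [10] proved that exact deterministic protocols do need two bits per qubit if they are oblivious, that is, if they reveal nothing to the receiver beyond the state itself. To our knowledge, no exact fixed-length protocol for this task had a rate below that of teleportation.

Our main result gives the exact simulation rate for every $W$ and $P$. It is

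$$
\begin{aligned}
&\chi_\infty^*(W,P)&&\text{with arbitrary entanglement,}\\
&\max\{\chi_\infty^*(W,P),\chi_{\rm rk}(W,P)\}&&\text{with finite-dimensional entanglement.}
\end{aligned}
\tag{I.2}
$$

Here, with $S_x$ the support of $W(x)$,

$$
\chi_{\rm rk}(W,P):=\min_\pi\ -\sum_xP(x)\log\sum_U\pi(U)\frac{\dim(U\cap S_x)}{\dim U},
\tag{I.3}
$$

and $\pi$ runs over finitely supported distributions on the non-zero subspaces $U$ of $\mathcal H$. Thus entanglement attains the non-signalling rate, and exact remote preparation of product states costs one bit per qubit. The two rates in (I.2) can be far apart. For two nearly parallel pure states, the first is close to $0$, while the second is the entropy $H(P)$.

The same construction applies to zero-error source coding. The chromatic number, regularized over disjunctive powers, equals the fractional chromatic number [11, 12]. The entanglement-assisted chromatic number was introduced in [13]. Lower bounds on its regularization are given by the Lovász number [13, 14] and by the recent Rényi-type parameters of Mghirbi and Douglas [15]. Li and Zuiddam [16] expressed the regularization as a maximum over an abstract spectrum of graph parameters.

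We identify it as the projective rank of Mančinska and Roberson [17]. With infinite-dimensional entanglement it becomes a minimal max-Rényi radius, which can be strictly smaller. Correlations that require infinite dimension were already known [18], and the role of the shared state in one-shot zero-error problems is studied in [19]. Here the difference appears in a communication rate.

The idea of the proof is as follows. When rejection sampling fails, the states held by the receiver for different inputs overlap. The sender superposes the failure branch with small pieces of the successful branches, chosen so that these overlaps cancel exactly. For the branches to interfere, the successful ones must contain a copy of the Schmidt spectrum of the failing one. After a catalyst is added, this follows from inequalities between the power sums $\operatorname{Tr}(\cdot)^p$ of the two spectra. They are needed for $p\ge1$ if the catalyst may be infinite-dimensional, and for $p\ge0$ otherwise. The end points $p=1$ and $p=0$ produce the two radii in (I.2).

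Section II fixes the notation and the model. Section III introduces the two radii and proves the lower bounds. Section IV contains the one-shot construction. In Section V we prove (I.2) and give the applications. Appendix A exhibits a graph that separates the two kinds of entanglement.

## II. Preliminaries

Throughout, $\mathcal H$ has finite dimension $d\ge2$, all other Hilbert spaces are separable, and logarithms are natural unless marked otherwise. For a positive operator $X$, we write $X^0$ for its support projection, so that $\operatorname{Tr}X^0=\operatorname{rk}X$.

For positive compact operators $X,Y$, possibly on different spaces, we write $X\preceq Y$ if, for every $s>0$, $X$ has at most as many eigenvalues in $[s,\infty)$ as $Y$. Equivalently, $JXJ^*\le Y$ for some isometry $J$ defined on $\overline{\operatorname{ran}}\,X$. This relation is transitive, follows from $X\le Y$, and is preserved by tensor products and direct sums. Since $\sum_{b=1}^NX_b$ is a compression of $N\bigoplus_bX_b$,

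$$
\operatorname{Tr}\Big(\sum_{b=1}^NX_b\Big)^p\le N^p\sum_{b=1}^N\operatorname{Tr}X_b^p,\qquad p\ge0.
\tag{II.1}
$$

The Araki–Lieb–Thirring inequality [20] states that $\operatorname{Tr}(B^{1/2}EB^{1/2})^p\le\operatorname{Tr}B^pE^p$ for positive matrices $B,E$ and $p\ge1$. Applying it with $0\le E\le I$ and $B$ invertible gives

$$
0\le X\le B\quad\Longrightarrow\quad\operatorname{Tr}X^p\le\operatorname{Tr}B^{p-1}X,\qquad p\ge1.
\tag{II.2}
$$

We use the one-variable case of Pólya's theorem [21, Theorem 56]: if a real polynomial $g$ is strictly positive on $[0,\infty)$, then $(1+z)^mg(z)$ has non-negative coefficients for some $m\in\mathbb N$.

The set of sequences of type $P_n$ is denoted by $\mathcal X^n_{P_n}$. By [22, Lemma 2.3],

$$
|\mathcal X^n_{P_n}|\ge(n+1)^{-|\operatorname{supp}P_n|}e^{nH(P_n)}.
\tag{II.3}
$$

**Definition II.1.** A *protocol* with input set $\mathcal X$ and $M$ messages consists of

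- a non-zero positive trace-class operator $\varrho$ on a Hilbert space $\mathcal K$;
- for each $x\in\mathcal X$, a decomposition $\varrho=\sum_{m=1}^M\varrho_{x,m}$ into positive operators;
- CPTP maps $\Lambda_1,\dots,\Lambda_M$ from the trace-class operators on $\mathcal K$ to $\mathcal B(\mathcal H)$.

Its *output* on $x$ is $(\operatorname{Tr}\varrho)^{-1}\sum_m\Lambda_m(\varrho_{x,m})$. The protocol is *finite* if $\dim\mathcal K<\infty$. We write $M(W)$ for the least number of messages in a protocol with output $W(x)$ for every $x$, and $M_{\rm fin}(W)$ for the same minimum over finite protocols.

This is the usual operational model. The parties share a purification of $\varrho/\operatorname{Tr}\varrho$, and the receiver holds $\mathcal K$. The sender performs a measurement depending on $x$ and transmits the outcome $m$. The receiver then applies $\Lambda_m$. Every measurement induces a decomposition of $\varrho$, and every decomposition is induced by a measurement [23].

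A *port* consists of a positive definite operator $B$ on $\mathcal H$ or on $\mathcal H\otimes\mathcal H$, together with operators $0\le A_x\le B$ for $x\in\mathcal X$. Given $t$ ports $(B_j,A_{x,j})$, rejection sampling is the telescoping identity

$$
\mathbf B:=\bigotimes_{j=1}^tB_j=\sum_{j=1}^t\mathbf B_{x,j}+K_x,
\tag{II.4}
$$

where

$$
\mathbf B_{x,j}:=\bigotimes_{l<j}(B_l-A_{x,l})\otimes A_{x,j}\otimes\bigotimes_{l>j}B_l,\qquad K_x:=\bigotimes_{j=1}^t(B_j-A_{x,j}).
$$

On outcome $j$, the receiver outputs the $j$-th port, or its first factor if it has two. The operator $K_x$ describes failure.

## III. Divergence radii

### A. The max-Rényi radius and the rank radius

Let $D_\infty^*(\varrho\|\sigma):=\log\inf\{\lambda:\varrho\le\lambda\sigma\}$. For a finitely supported distribution $P$, put

$$
\chi_\infty^*(W):=\inf_\sigma\sup_xD_\infty^*(W(x)\|\sigma),\qquad
\chi_\infty^*(W,P):=\inf_\sigma\sum_xP(x)D_\infty^*(W(x)\|\sigma),
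$$

with the infima over states. The sets of states $\{\sigma:W(x)\le\lambda\sigma\}$ are compact. Hence the first infimum is attained, and $\chi^*_\infty(W)$ is the supremum of its values on finite subsets of $\mathcal X$.

For finite $\mathcal X$, let $S_x:=\operatorname{ran}W(x)$, and define

$$
\begin{aligned}
\mathcal A_\infty&:=\{a\in\mathbb R_+^{\mathcal X}:\ \text{some state }\sigma\text{ satisfies }a_xW(x)\le\sigma\text{ for all }x\},\\
\mathcal A_{\rm rk}&:=\operatorname{conv}\Big\{\Big(\frac{\dim(U\cap S_x)}{\dim U}\Big)_{x\in\mathcal X}:\ \{0\}\ne U\subseteq\mathcal H\text{ a subspace}\Big\}.
\end{aligned}
$$

Both sets are compact and convex, and both contain a strictly positive vector. The second is a polytope. Minimizing $-\sum_xP(x)\log a_x$ over them gives $\chi_\infty^*(W,P)$ and the *weighted rank radius* (I.3), respectively. Minimizing $\max_x(-\log a_x)$ gives $\chi_\infty^*(W)$ and, by definition, $\chi_{\rm rk}(W)$. Whenever a composition $P$ is fixed, we replace $\mathcal X$ by $\operatorname{supp}P$.

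**Example III.1.** If all outputs are invertible, then $\chi_{\rm rk}=0$. If they commute, then $\chi_{\rm rk}\le\chi_\infty^*$: take a diagonal optimal $\sigma$, and let $\pi$ be its distribution on the coordinate lines. If the subspaces $S_x$ are linearly independent, then $\sum_xa_x\le1$ on $\mathcal A_{\rm rk}$, and every probability vector belongs to $\mathcal A_{\rm rk}$. In that case $\chi_{\rm rk}(W,P)=H(P)$.

### B. Lower bounds

**Lemma III.2.** Let $\mathcal X$ be finite, $w\in\mathbb R_+^{\mathcal X}$ and $T\subseteq\mathcal X^n$. Put $w(T):=\sum_{\underline x\in T}w_{x_1}\cdots w_{x_n}$.

(a) If $\sum_xw_xa_x\le1$ on $\mathcal A_\infty$, then $M(W^{\otimes n}|_T)\ge w(T)$.

(b) If $\sum_xw_xa_x\le1$ on $\mathcal A_{\rm rk}$, then $M_{\rm fin}(W^{\otimes n}|_T)\ge w(T)$.

**Proof.** (a) Maximizing $\sum_x w_xa_x$ over $\mathcal A_\infty$ is a strictly feasible semidefinite program. By duality, there are $Y_x\ge0$ with $\sum_xY_x\le I$ and $\operatorname{Tr}Y_xW(x)\ge w_x$. All outputs of a protocol are dominated by $(\operatorname{Tr}\varrho)^{-1}\sum_m\Lambda_m(\varrho)$, which has trace $M$. Therefore

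$$
w(T)\le\sum_{\underline x\in T}\operatorname{Tr}(Y_{x_1}\otimes\dots\otimes Y_{x_n})W^{\otimes n}(\underline x)\le M.
$$

(b) The hypothesis says that $\sum_xw_x\dim(U\cap S_x)\le\dim U$ for every subspace $U\subseteq\mathcal H$. We first extend this to subspaces $U\subseteq\mathcal H\otimes\mathbb C^k=\mathcal H^{\oplus k}$.

Let $U_j\subseteq\mathcal H$ consist of the $j$-th components of those vectors in $U$ whose later components vanish. Then $\dim U=\sum_j\dim U_j$, and $(U\cap S_x^{\oplus k})_j\subseteq U_j\cap S_x$. It follows that

$$
\sum_xw_x\dim\big(U\cap(S_x\otimes\mathbb C^k)\big)\le\dim U.
$$

Write $S_{\underline x}:=S_{x_1}\otimes\dots\otimes S_{x_n}$. Applying the last inequality to one tensor factor at a time, we obtain

$$
\sum_{\underline x}w_{x_1}\cdots w_{x_n}\dim\big(U\cap(S_{\underline x}\otimes\mathbb C^k)\big)\le\dim U,\qquad U\subseteq\mathcal H^{\otimes n}\otimes\mathbb C^k.
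\tag{III.1}
$$

Now take a finite protocol, with $\mathcal K=\operatorname{ran}\varrho$, and let $V_m$ be a Stinespring isometry of $\Lambda_m$. It maps $\operatorname{ran}\varrho_{\underline x,m}$ into $S_{\underline x}\otimes\mathbb C^k$. By (III.1) with $U=V_m\mathcal K$,

$$
\sum_{\underline x\in T}w_{x_1}\cdots w_{x_n}\operatorname{rk}\varrho_{\underline x,m}\le\dim\mathcal K.
$$

Sum over $m$, and use $\sum_m\operatorname{rk}\varrho_{\underline x,m}\ge\dim\mathcal K$. $\square$

We write $W_{P_n}$ for the restriction of $W^{\otimes n}$ to $\mathcal X^n_{P_n}$.

**Corollary III.3.** Let $P_n\to P$ be types with $\operatorname{supp}P_n\subseteq\operatorname{supp}P$. Then

$$
\liminf_n\tfrac1n\log M(W_{P_n})\ge\chi_\infty^*(W,P),\qquad
\liminf_n\tfrac1n\log M_{\rm fin}(W_{P_n})\ge\chi_{\rm rk}(W,P).
$$

Moreover, $\log M(W^{\otimes n})\ge n\chi_\infty^*(W)$ for every $\mathcal X$, and $\log M_{\rm fin}(W^{\otimes n})\ge n\chi_{\rm rk}(W)$ for finite $\mathcal X$.

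**Proof.** Let $\mathcal A$ be either of the two sets, and let $a^*$ minimize $-\sum_x P(x)\log a_x$ on it. The first-order condition at $a^*$ says that $w_x:=P(x)/a_x^*$ satisfies the hypothesis of Lemma III.2. By (II.3),

$$
\liminf_n\tfrac1n\log w(\mathcal X^n_{P_n})\ge H(P)+\sum_xP(x)\log w_x=-\sum_xP(x)\log a_x^*.
$$

For the unconstrained bounds we may assume that $\mathcal X$ is finite. Let $\chi$ be the radius associated with $\mathcal A$. The minimax theorem gives a distribution $Q$ with $\sum_xQ(x)a_x\le e^{-\chi}$ on $\mathcal A$. Take $w:=e^\chi Q$ and $T:=\mathcal X^n$. $\square$

## IV. Removing the failure event

In this section we only prescribe the support of the output. Let $S_x\subseteq\mathcal H$, $x\in\mathcal X$, be non-zero subspaces with projections $\Pi_x$. A protocol *hits* $(S_x)$ if its output on each $x$ is supported in $S_x$.

A *cell partition* is a partition of $\mathcal X$ into finitely many non-empty sets, called cells, such that

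$$
\|\Pi_x-\Pi_y\|\le\eta:=(8d)^{-5}
$$

whenever $x$ and $y$ lie in the same cell. If $\mathcal X$ is finite, the singletons form a cell partition.

**Theorem IV.1.** There is an absolute constant $C$ with the following properties.

(a) Suppose that $|\mathcal X|=N$ and that $\dim S_x\ge d/\lambda$ for all $x$. Then a finite protocol with at most $C\lambda\log^4(Nd)$ messages hits $(S_x)$.

(b) Suppose that $\mathcal X$ has a cell partition with $N$ cells, and that each $S_x$ contains the support of a state $W(x)\le\lambda\sigma$, where $\sigma$ is a fixed state. Then a protocol with at most $C\lambda\log^4(Nd)$ messages hits $(S_x)$.

The proof occupies the rest of the section.

### A. Catalysts

**Lemma IV.2.** Let $X$ and $Y$ be positive operators of finite rank.

(a) If $\operatorname{Tr}(9X)^p<\operatorname{Tr}Y^p$ for all $p\ge0$, then $X\otimes\tau\preceq Y\otimes\tau$ for some non-zero positive $\tau$ of finite rank.

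(b) If the inequality holds for all $p\ge1$, then $X\otimes\tau\preceq Y\otimes\tau$ for some non-zero positive trace-class $\tau$. This $\tau$ can be chosen so that also $\omega\otimes\tau\preceq\tau$ for every $\omega\ge0$ with $\operatorname{Tr}\omega^{1/2}\le1/2$.

**Proof.** Rescale so that $\|Y\|=1$. Letting $p\to\infty$ in the hypothesis gives $\|X\|\le1/9$.

In case (a), put $\beta:=2$ and $s:=1$. In case (b), the hypothesis extends by continuity to all $p\ge p_1$, for some $p_1\in(2/3,1)$. There put $\beta:=2^{1/p_1}\in(2,3)$ and $s:=2$.

If all non-zero eigenvalues of an operator $Z$ have the form $\beta^{-k}$ with integers $k\ge0$, let $g_Z(z)$ be the series whose $k$-th coefficient is the multiplicity of $\beta^{-k}$. Then $g_Z(\beta^{-p})=\operatorname{Tr}Z^p$ and $g_{Z\otimes Z'}=g_Zg_{Z'}$.

Round the non-zero eigenvalues of $X$ up, and those of $Y$ down, to integer powers of $\beta$. Call the results $X'$ and $Y'$, and let $f:=g_{Y'}-g_{X'}$. Since $\beta^2\le9$, the hypothesis gives $f>0$ on $(0,1/s]$. Also $f(0)>0$, because $\|X'\|<1=\|Y'\|$.

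Choose $z_1>1/s$ and $\varepsilon>0$ such that $f>\varepsilon$ on $[0,z_1]$. The polynomial

$$
g(z):=f(z)+\varepsilon(sz)^k(sz-1)
$$

is positive on $[0,z_1]$ for every $k$. For large $k$ it is positive on $[z_1,\infty)$ as well. By Pólya's theorem, there is an $m$ for which

$$
\frac{(1+z)^mf(z)}{1-sz}=\frac{(1+z)^mg(z)}{1-sz}+\varepsilon(1+z)^m(sz)^k
\tag{IV.1}
$$

has non-negative Taylor coefficients.

In case (a), define $\tau$ by $g_\tau:=(1+z)^m$. The $k$-th coefficient of $g_Z/(1-z)$ counts the eigenvalues of $Z$ that are at least $\beta^{-k}$. Hence (IV.1) gives $X'\otimes\tau\preceq Y'\otimes\tau$.

In case (b), define $\tau$ by $g_\tau:=(1+z)^m/(1-2z)$. Its trace $g_\tau(1/\beta)$ is finite because $\beta>2$. By (IV.1), each eigenvalue has at least as large a multiplicity in $Y'\otimes\tau$ as in $X'\otimes\tau$.

In both cases the first assertion follows from $X\le X'$ and $Y'\le Y$.

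For the last assertion, round the eigenvalues of $\omega$ up to obtain $\omega'$. Then

$$
g_{\omega'}(1/2)=\operatorname{Tr}\omega'^{\,p_1}\le2\operatorname{Tr}\omega^{p_1}\le2\operatorname{Tr}\omega^{1/2}\le1.
$$

The $k$-th coefficient of $g_{\omega'}/(1-2z)$ is therefore at most $2^k$. Hence $g_{\omega'}g_\tau\le g_\tau$ coefficientwise. $\square$

**Remark IV.3.** Catalysts for entanglement transformations were introduced in [24], and criteria in terms of power sums appear in [25, 26]. Lemma IV.2 is a version of these criteria for the order $\preceq$. The operator in (b) is a normalizable relative of the embezzling states of [27]. Jeffery and Witteveen [28] use an infinite register to remove a one-sided error in a different setting.

### B. Cancelling the overlaps

Fix a cell partition with $N$ cells, and let $\ell:=\lceil\log_2N\rceil$. On $\mathcal H\otimes\mathcal H$, put $\Pi_x^{(1)}:=\Pi_x\otimes I$ and $\Pi_x^{(2)}:=I\otimes\Pi_x$.

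**Lemma IV.4.** There is an injective positive operator

$$
\Omega=I_{\binom N2}\oplus(I_N\otimes\omega),\qquad \operatorname{Tr}\omega^{1/2}\le1/2,
$$

on a space $\mathcal L$, and there are vectors $h_{x,0},\dots,h_{x,\ell}\in\mathcal H\otimes\mathcal H\otimes\mathcal L$, $\psi_x\in S_x$, and $g_x$ in a further Hilbert space, such that for all $x,y$

$$
1+\sum_k\langle h_{x,k},h_{y,k}\rangle=\langle\psi_x,\psi_y\rangle\langle g_x,g_y\rangle,
\tag{IV.2}
$$

$$
\sum_k|h_{x,k}\rangle\langle h_{x,k}|=Z_x^{(1)}+Z_x^{(2)}\quad\text{with}\quad0\le Z_x^{(i)}\le2N\,\Pi_x^{(i)}\otimes\Omega .
\tag{IV.3}
$$

If the cells are singletons, the second summand of $\Omega$ can be omitted.

**Proof.** Label the cells by distinct strings $b\in\{0,1\}^\ell$. For each cell $b$, choose a unit vector $c_b$ in one of its subspaces. For $x$ in cell $b$, let

$$
\psi_x:=\frac{\Pi_xc_b}{\langle c_b,\Pi_xc_b\rangle}=c_b+\delta_x .
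$$

Then $\delta_x\perp c_b$ and $\|\delta_x\|\le\eta/(1-\eta)\le\varepsilon:=1/(5d)$. Define

$$
u_x:=\bigoplus_{m\text{ odd}}\delta_x^{\otimes m},\qquad
v_x:=\bigoplus_{m\text{ even}}\delta_x^{\otimes m},\qquad
\omega:=\bigoplus_{m\text{ odd}}(2\varepsilon^2)^mI_{\mathcal H^{\otimes m}},
$$

where $m\ge0$ and $\delta_x^{\otimes0}:=1$. Summing geometric series gives $\|\omega^{-1/2}u_x\|\le1$ and $\operatorname{Tr}\omega^{1/2}\le1/2$. If $x,y$ lie in the same cell and $z:=\langle\delta_x,\delta_y\rangle$, then $\langle\psi_x,\psi_y\rangle=1+z$, and

$$
1+\langle\psi_x,\psi_y\rangle\langle u_x,u_y\rangle=\frac1{1-z}=\langle\psi_x,\psi_y\rangle\langle v_x,v_y\rangle .
\tag{IV.4}
$$

Let $(e_{\{b,b'\}})$ be an orthonormal basis of the first summand of $\mathcal L$, indexed by unordered pairs of distinct cells. Let $(e_b)$ be an orthonormal basis of $\mathbb C^N$. Let $k(b,b')$ be the first position in which $b$ and $b'$ differ. For $x$ in cell $b$, put $h_{x,0}:=\psi_x\otimes c_b\otimes(e_b\otimes u_x)$, and for $k\ge1$ put

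$$
h_{x,k}:=\sum_{b'\ne b:\ k(b,b')=k}
\begin{cases}
\ \ \psi_x\otimes c_{b'}\otimes e_{\{b,b'\}},&b_k=0,\\
-c_{b'}\otimes\psi_x\otimes e_{\{b,b'\}},&b_k=1.
\end{cases}
$$

Suppose that $x$ and $y$ lie in different cells $b$ and $b'$. Only the label $\{b,b'\}$ contributes to the sum in (IV.2). The two strings have opposite bits in position $k(b,b')$, so the contribution is $-\langle\psi_x,c_b\rangle\langle c_{b'},\psi_y\rangle=-1$.

If $x$ and $y$ lie in the same cell, the sum equals $\langle\psi_x,\psi_y\rangle(N-1+\langle u_x,u_y\rangle)$. Together with (IV.4), this proves (IV.2) for $g_x:=e_b\otimes(\sqrt{N-1}\oplus v_x)$.

Each $h_{x,k}$ lies in the range of $\Pi_x^{(i)}\otimes\Omega^{1/2}$ for $i=1$ or $i=2$. For that $i$,

$$
|h_{x,k}\rangle\langle h_{x,k}|\le\|\Omega^{-1/2}h_{x,k}\|^2\,\Pi_x^{(i)}\otimes\Omega .
$$

The coefficients add up to at most $N\|\psi_x\|^2\le2N$, which gives (IV.3). For singleton cells, $u_x=0$. $\square$

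**Proposition IV.5.** Consider $t$ ports in which every $A_{x,j}$ is supported in $S_x$, or in $S_x\otimes\mathcal H$. Put $D:=36N^3d^2$. Suppose that for each cell $b$ there is an operator $\widehat K_b$ with $K_x\le\widehat K_b$ for all $x$ in that cell, and

$$
\operatorname{Tr}\widehat K_b^{\,p}\le D^{-1-p}\operatorname{Tr}\mathbf B^p
\tag{IV.5}
$$

for all $p\ge1$. Then a protocol with $t+2+(\ell+2)^2$ messages hits $(S_x)$. If the cells are singletons and (IV.5) holds for all $p\ge0$, the protocol can be chosen finite.

**Proof.** Let $K:=\sum_b\widehat K_b$ and $X:=4N\,I_{N^2d^2}\otimes K$. By (II.1) and (IV.5),

$$
\operatorname{Tr}(9X)^p\le N^3d^2(36N^2)^pD^{-1-p}\operatorname{Tr}\mathbf B^p<\operatorname{Tr}\mathbf B^p.
$$

Apply the appropriate part of Lemma IV.2 with $Y=\mathbf B$ to obtain $\tau$. In either case $\Omega\otimes\tau\preceq I_{N^2}\otimes\tau$, since $\binom N2+N\le N^2$. Consider the two operators

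$$
\varrho_1:=I_{\mathcal H\otimes\mathcal H}\otimes\mathbf B\otimes\tau,\qquad F:=I_{\mathcal H\otimes\mathcal H}\otimes K\otimes\tau,
$$

which act on the same space $\mathcal K_1$. We have $4N\,\Omega\otimes F\preceq X\otimes\tau\preceq\mathbf B\otimes\tau$. Hence there is an isometry $J$ on $\overline{\operatorname{ran}}(\Omega\otimes F)$ with

$$
4N\,J(\Omega\otimes F)J^*\le\mathbf B\otimes\tau .
\tag{IV.6}
$$

Let $R_x:=I-\frac12(\Pi_x^{(1)}+\Pi_x^{(2)})$, so that $0\le R_x\le I$. By (II.4),

$$
\varrho_1=\sum_{i=1}^2\tfrac12\Pi_x^{(i)}\otimes\mathbf B\otimes\tau+\sum_{j=1}^tR_x\otimes\mathbf B_{x,j}\otimes\tau+F_x,\qquad F_x:=R_x\otimes K_x\otimes\tau\le F.
\tag{IV.7}
$$

We move part of the first sum into the failure term $F_x$. Define operators on $\mathcal K_1$ by

$$
H_{x,k}\,\xi:=(I_{\mathcal H\otimes\mathcal H}\otimes J)\big(h_{x,k}\otimes F_x^{1/2}\xi\big).
$$

They are well defined because $F_x\le F$ and $\Omega$ is injective. By (IV.3) and (IV.6),

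$$
\sum_kH_{x,k}H_{x,k}^*=G_x^{(1)}+G_x^{(2)},\qquad
G_x^{(i)}:=(I\otimes J)(Z_x^{(i)}\otimes F_x)(I\otimes J)^*\le\tfrac12\Pi_x^{(i)}\otimes\mathbf B\otimes\tau .
\tag{IV.8}
$$

Let $q:=\ell+2$, and let $e_*,e_0,\dots,e_\ell$ be an orthonormal basis of $\mathbb C^q$. Define $T_x:\mathcal K_1\to\mathcal K_1\otimes\mathbb C^q$ by

$$
T_x\xi:=F_x^{1/2}\xi\otimes e_*+\sum_{k=0}^\ell H_{x,k}\xi\otimes e_k .
$$

By (IV.2),

$$
\langle T_x\xi,T_y\xi'\rangle=\big\langle\psi_x\otimes g_x\otimes F_x^{1/2}\xi,\ \psi_y\otimes g_y\otimes F_y^{1/2}\xi'\big\rangle .
$$

So there is an isometry $V$ on the closed span of the ranges of the $T_x$, independent of $x$, with $VT_x\xi=\psi_x\otimes g_x\otimes F_x^{1/2}\xi$. Let $\Lambda$ be the CPTP map that tests for this span, applies $V$ and keeps the first factor if the test succeeds, and outputs a fixed state otherwise. Then $\Lambda(T_xT_x^*)$ is a multiple of $|\psi_x\rangle\langle\psi_x|$.

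It remains to teleport the register $\mathbb C^q$. Let $U_1,\dots,U_{q^2}$ be the Weyl unitaries on it. They satisfy

$$
\frac1q\sum_{r=1}^{q^2}U_rT_xT_x^*U_r^*=\operatorname{Tr}_{\mathbb C^q}(T_xT_x^*)\otimes I_q=\big(F_x+G_x^{(1)}+G_x^{(2)}\big)\otimes I_q.
\tag{IV.9}
$$

The protocol has $\varrho:=\varrho_1\otimes I_q$ and the following messages.

| Message | Operator $\varrho_{x,m}$ | Action of the receiver |
|---|---|---|
| $i=1,2$ | $\big(\frac12\Pi_x^{(i)}\otimes\mathbf B\otimes\tau-G_x^{(i)}\big)\otimes I_q$ | output the $i$-th factor of $\mathcal H\otimes\mathcal H$ |
| $j=1,\dots,t$ | $R_x\otimes\mathbf B_{x,j}\otimes\tau\otimes I_q$ | output port $j$ |
| $r=1,\dots,q^2$ | $q^{-1}U_rT_xT_x^*U_r^*$ | undo $U_r$ and apply $\Lambda$ |

These operators are positive by (IV.8). They sum to $\varrho$ by (IV.7) and (IV.9). In every row the output is supported in $S_x$. If $\tau$ has finite rank, the protocol is finite. $\square$

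### C. Rejection sampling for all power sums

**Proof of Theorem IV.1.** We construct ports that satisfy (IV.5). In both parts the hypothesis is automatically satisfied with $\lambda=d$, so we may assume $\lambda\le d$.

In case (a), use singleton cells and put $\sigma:=I/d$. In case (b), replace $\sigma$ by $\frac12(\sigma+I/d)$ and $\lambda$ by $2\lambda$. Choose a representative of each cell $b$, and denote its projection and, in case (b), its state by $\Pi_b$ and $W(b)$. In both cases we now have

$$
1\le\lambda\le2d,\qquad\sigma\ge I/(2d),\qquad\operatorname{Tr}\sigma\Pi_b\ge1/\lambda .
$$

Let $L:=\lceil\log(2d)\rceil$, so that $2\le L\le2d$. We first define the ports on the representatives. For a port $(B,A_b)$, write

$$
Q_p:=\frac{\operatorname{Tr}(B-A_b)^p}{\operatorname{Tr}B^p}.
$$

This ratio is at most $1$ for every $p\ge0$.

*The flat port, used in case (a).* Take $B:=I$ and $A_b:=\Pi_b$. Then $Q_p\le1-1/\lambda$ for all $p\ge0$.

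*The tilted ports, used in case (b).* For each $r\in\{1,1+1/L,1+2/L,\dots,6L\}$, take

$$
B:=\sigma^{1/r},\qquad A_b:=\tfrac12(W(b)/\lambda)^{1/r}.
$$

Operator monotonicity gives $A_b\le B/2$. If $r\le p\le r+1/L$, then $\operatorname{Tr}B^p\le1$. Since $\sigma\ge e^{-L}I$, we also have

$$
B^{p-1}\ge e^{-1}\sigma^{1-1/r}\ge e^{-1}(W(b)/\lambda)^{1-1/r}.
$$

Thus $\operatorname{Tr}B^{p-1}A_b\ge1/(2e\lambda)$, and (II.2) gives $Q_p\le1-1/(6\lambda)$. Every $p\in[1,6L]$ is covered by one of these ports.

*The spiked port, used in both cases.* Let $\phi\in\mathcal H\otimes\mathcal H$ be a purification of $\sigma$, and take

$$
B:=I+|\phi\rangle\langle\phi|,\qquad A_b:=\tfrac12\Pi_b\otimes I .
$$

For a unit vector $v$, let $\phi^\perp$ be the component of $\phi$ orthogonal to $v$. Then

$$
\frac1\lambda\le\|(\Pi_b\otimes I)\phi\|^2\le\big(\|(\Pi_b\otimes I)v\|+\|\phi^\perp\|\big)^2\le3\big(\langle v,A_bv\rangle+\|\phi^\perp\|^2\big).
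$$

Since $\langle v,Bv\rangle=2-\|\phi^\perp\|^2$, it follows that $\|B-A_b\|\le2-1/(3\lambda)$. All other eigenvalues of $B-A_b$ are at most $1$. For $p\ge6L$, we have $p\ge12$ and $(5/3)^p\ge(2d)^3$, and therefore

$$
Q_p\le\Big(1-\frac1{6\lambda}\Big)^p\Big(1+d^2(3/5)^p\Big)\le\Big(1-\frac1{6\lambda}\Big)^p\Big(1+\frac p{12\lambda}\Big)\le e^{-p/(12\lambda)} .
$$

A *block* consists of one copy of each port used in the case at hand. It has at most $6L^2$ ports. By the estimates above, the product of their ratios $Q_p$ is at most

$$
e^{-\gamma(1+p)},\qquad\gamma:=\frac1{42\lambda L}.
\tag{IV.10}
$$

This holds for all $p\ge0$ in case (a), and for all $p\ge1$ in case (b).

In case (b) we must extend the ports to all inputs. For $x$ in cell $b$, put $A_x:=\Pi_xA_b\Pi_x$, where $\Pi_x$ acts on the first factor of the spiked port. We have $\|A_x-A_b\|\le\eta$ and $B-A_b\ge I/(4d)$, so

$$
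0\le B-A_x\le(1+4d\eta)(B-A_b).
$$

Let $\widehat K_b$ be the tensor product of the right-hand sides over all ports. The scalar factors increase (IV.10) by at most $e^{24dL^2\eta p}\le e^{\gamma p/2}$, because $2016\,d\lambda L^3\le(8d)^5$. In case (a), simply take $\widehat K_b:=K_b$.

With $\lceil2\gamma^{-1}\log D\rceil$ blocks, (IV.5) holds in the required range of $p$. The number of ports is $O(\lambda L^3\log(Nd))$, and Proposition IV.5 completes the proof. $\square$

## V. Exact simulation with constant composition

### A. The main result

**Theorem V.1.** Let $W:\mathcal X\to\mathcal S(\mathcal H)$ be a classical-quantum channel with $\dim\mathcal H<\infty$.

(i) Let $P$ be finitely supported, and let $P_n\to P$ be types with $\operatorname{supp}P_n\subseteq\operatorname{supp}P$. Then

$$
\lim_n\tfrac1n\log M(W_{P_n})=\chi_\infty^*(W,P),\qquad
\lim_n\tfrac1n\log M_{\rm fin}(W_{P_n})=\max\{\chi_\infty^*(W,P),\chi_{\rm rk}(W,P)\}.
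$$

(ii) If $\mathcal X$ is finite, then

$$
\lim_n\tfrac1n\log M_{\rm fin}(W^{\otimes n})=\max\{\chi_\infty^*(W),\chi_{\rm rk}(W)\}.
$$

(iii) For an arbitrary set $\mathcal X$,

$$
n\chi_\infty^*(W)\le\log M(W^{\otimes n})\le n\chi_\infty^*(W)+O(\log n).
$$

The following lemma passes from prescribed supports to prescribed states.

**Lemma V.2.** Suppose that $W(x)\le\lambda\sigma$ for all $x$, where $\sigma$ is a state, and that all non-zero eigenvalues of all $W(x)$ are at least $\mu\in(0,1/2]$. If a protocol with $M$ messages hits the supports of the $W(x)$, then

$$
M(W)\le M+\lceil2\lambda\log(1/\mu)\rceil .
$$

If that protocol is finite, the same bound holds for $M_{\rm fin}(W)$.

**Proof.** Let $W'(x)$ be the output of the given protocol. Put $t:=\lceil2\lambda\log(1/\mu)\rceil$ and $\varepsilon:=(1-1/(2\lambda))^t\le\mu$. Then $\varepsilon W'(x)\le W(x)$. Hence

$$
\widetilde W(x):=\frac{W(x)-\varepsilon W'(x)}{1-\varepsilon}
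$$

is a state, and $\widetilde W(x)\le2\lambda\sigma$.

Run rejection sampling with $t$ ports $B=\sigma$, $A_x=\widetilde W(x)/(2\lambda)$. It fails with probability exactly $\varepsilon$, and otherwise produces $\widetilde W(x)$. If it fails, run the given protocol on a separate shared state. The output is $(1-\varepsilon)\widetilde W(x)+\varepsilon W'(x)=W(x)$. $\square$

**Proof of Theorem V.1.** All lower bounds follow from Corollary III.3 and $M\le M_{\rm fin}$.

(i) Take an optimal $a\in\mathcal A_\infty$, with associated state $\sigma$. On $\mathcal X^n_{P_n}$,

$$
W^{\otimes n}(\underline x)\le\lambda_n\sigma^{\otimes n},\qquad\lambda_n:=\prod_xa_x^{-nP_n(x)},
$$

and $\frac1n\log\lambda_n\to\chi_\infty^*(W,P)$. The number of inputs, the output dimension and the inverse of the least non-zero eigenvalue are all $e^{O(n)}$. Theorem IV.1(b) with singleton cells, followed by Lemma V.2, gives $M(W_{P_n})=O(n^4)\lambda_n$.

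For finite protocols, take a distribution $\pi$ with rational weights for which (I.3) is nearly attained. Let $a'\in\mathcal A_{\rm rk}$ be the corresponding vector. Choose integers $m_U$ proportional to $\pi(U)/\dim U$, and put

$$
\mathcal H':=\bigoplus_UU^{\oplus m_U}\subseteq\mathcal H\otimes\mathbb C^k,\qquad S_x':=\bigoplus_U(U\cap S_x)^{\oplus m_U},
$$

where $k:=\sum_Um_U$. We may assume $\dim\mathcal H'\ge2$. By construction, $\dim S_x'/\dim\mathcal H'=a'_x$.

By Theorem IV.1(a), a finite protocol with $O(n^4)\prod_x(a'_x)^{-nP_n(x)}$ messages hits the subspaces $S'_{\underline x}$, $\underline x\in\mathcal X^n_{P_n}$. After the factors $\mathbb C^k$ are discarded, it hits the subspaces $S_{\underline x}$. Lemma V.2 adds $O(n)\lambda_n$ messages. The exponent of the sum is the larger of the two exponents, as required.

(ii) Repeat this argument on all of $\mathcal X^n$, with vectors $a$ and $a'$ that attain or nearly attain the unweighted radii.

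(iii) Let $\lambda:=e^{\chi_\infty^*(W)}$, and let $\sigma$ be an optimal state. For $n\ge2$, let $\mathcal W_n$ be the set of states that are dominated by $\lambda\sigma+I/n$ and whose eigenvalues are multiples of $1/n$.

If $W(x)$ has eigenvalues $\mu_i$, then the vector $(n\mu_i)_i$ belongs to the polytope

$$
\Big\{v:\ \lfloor n\mu_i\rfloor\le v_i\le\lceil n\mu_i\rceil,\ \sum_iv_i=n\Big\},
$$

whose vertices are integral. Hence $W(x)\in\operatorname{conv}\mathcal W_n$. The sender can randomize her input, so it suffices to prepare all $n$-fold products of states from $\mathcal W_n$.

These products are dominated by a single operator of trace $(\lambda+d/n)^n\le e^d\lambda^n$. Their non-zero eigenvalues are at least $n^{-n}$.

By a volume argument, the projections on $\mathcal H$ can be split into at most $(5/\varepsilon)^{d^2}$ sets of diameter at most $\varepsilon\le1$. Take $\varepsilon:=(8d^n)^{-5}/n$. Products of these sets give a cell partition for the supports in $\mathcal H^{\otimes n}$, with $\log N=O(n^2)$. Theorem IV.1(b) and Lemma V.2 now give $M(W^{\otimes n})=O(n^8)\lambda^n$. $\square$

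### B. Remote state preparation

For a one-dimensional subspace, hitting it is the same as preparing its pure state. The channel whose outputs are all pure states on $\mathbb C^d$ has radius $\chi^*_\infty=\log d$. Theorems V.1(iii) and IV.1(a) therefore yield the following.

**Corollary V.3.** Consider exact, deterministic remote state preparation with a message of fixed length.

(a) For fixed $d$, preparing an arbitrary product of $n$ pure states on $\mathbb C^d$ costs $n\log_2d+O(\log n)$ bits, if infinite-dimensional entanglement is allowed.

(b) A state from any given set of $N$ pure states on $\mathbb C^d$ can be prepared with finite-dimensional entanglement and $\log_2d+4\log_2\log(Nd)+O(1)$ bits.

These protocols are not required to be oblivious, so the lower bound of [10] does not apply to them.

**Example V.4.** Let $W$ have two pure outputs whose unit vectors have overlap $\cos\vartheta$, with $0<\vartheta\le\pi/2$. The least trace of an operator dominating both outputs is $1+\frac12\|W(0)-W(1)\|_1=1+\sin\vartheta$. By Example III.1, Corollary III.3 and Theorem V.1,

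$$
M_{\rm fin}(W^{\otimes n})=2^n,\qquad M(W^{\otimes n})=(1+\sin\vartheta)^n\,n^{O(1)} .
$$

So finite-dimensional entanglement saves nothing over sending the input itself. Infinite-dimensional entanglement gives a rate that tends to zero with $\vartheta$.

**Remark V.5.** We do not know whether finite-dimensional entanglement suffices in Corollary V.3(a). The auxiliary vectors $u_x$ in Lemma IV.4 span an infinite-dimensional space when the target states fill an open set. This is why Theorem V.1(ii) assumes a finite alphabet.

### C. Zero-error source coding

Let $G$ be a finite graph whose edges join the source symbols that the receiver may have to distinguish. An *entanglement-assisted colouring* with $M$ colours consists of decompositions $\varrho=\sum_{m=1}^M\varrho_{x,m}$, as in Definition II.1, such that $\varrho_{x,m}\varrho_{y,m}=0$ for all $m$ and all adjacent $x,y$.

Let $M(G)$ be the least possible $M$, and let $M_{\rm fin}(G)$ be the least $M$ in finite dimension. The latter is the entanglement-assisted chromatic number of [13, 14].

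In the *disjunctive product* $G\vee G'$, two pairs are adjacent if they are adjacent in at least one coordinate. The powers $G^{\vee n}$ describe block coding with unrestricted inputs [29].

A *representation* of $G$ assigns to its vertices subspaces $S_x$ of a finite-dimensional Hilbert space $\mathcal H$, with $S_x\perp S_y$ on every edge. Define

$$
\xi_f(G):=\inf_{(S_x)}\max_x\frac{\dim\mathcal H}{\dim S_x},\qquad\Sigma(G):=\inf_W\,e^{\chi_\infty^*(W)}.
$$

The first infimum is over representations, and the second is over channels whose supports form a representation. The parameter $\xi_f$ is the projective rank [17]. Up to complementation of the graph, $\Sigma$ is the minimal non-signalling simulation cost considered in [5].

**Theorem V.6.** For every finite graph $G$ with at least one vertex,

$$
\lim_nM_{\rm fin}(G^{\vee n})^{1/n}=\xi_f(G),\qquad\lim_nM(G^{\vee n})^{1/n}=\Sigma(G).
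$$

There are graphs with $\Sigma(G)<\xi_f(G)$.

**Proof.** Tensor products of a representation of $G$ form a representation of $G^{\vee n}$. A protocol that hits a representation gives a colouring, since positive operators whose images under a CPTP map are orthogonal are themselves orthogonal. The two upper bounds thus follow from the two parts of Theorem IV.1.

For the lower bounds, take a colouring with $M$ colours and $\operatorname{Tr}\varrho=1$. The states $W(x):=\bigoplus_m\varrho_{x,m}$ are orthogonal on edges, and they are dominated by $\varrho^{\oplus M}$.

In finite dimension, $\operatorname{rk}W(x)\ge\operatorname{rk}\varrho$, so $\xi_f(G)\le M_{\rm fin}(G)$. The projective rank is multiplicative under $\vee$ [14, Theorem 27]. This proves the first formula.

In general, replace each $W(x)$ by a finite-rank spectral truncation of trace at least $1-\varepsilon$. Compress $\varrho^{\oplus M}$ to the span of their ranges. This gives $\Sigma(G)\le M/(1-\varepsilon)$, and hence $\Sigma(G)\le M(G)$.

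It remains to show that $\Sigma(G\vee G')\ge\Sigma(G)\Sigma(G')$. Let the states $W(x,y)$ represent $G\vee G'$, and let $Z$ dominate all of them. Put $S_x:=\sum_y\operatorname{ran}W(x,y)$. Among the positive operators below $Z$ with range in $S_x$ there is a largest one, the shorted operator $Z_x$ [30].

The operator $Z_x$ dominates every $W(x,y)$, so $\operatorname{Tr}Z_x\ge\Sigma(G')$. The states $Z_x/\operatorname{Tr}Z_x$ represent $G$ and are dominated by $Z/\Sigma(G')$. Hence $\operatorname{Tr}Z\ge\Sigma(G)\Sigma(G')$.

The last assertion is proved in Appendix A. $\square$

**Remark V.7.** In the terminology of [16], the first formula says that the entanglement-assisted asymptotic rank of $G$ is $\xi_f(\overline G)$. The asymptotic rank is monotone and dominates every spectral point. The map $G\mapsto\xi_f(\overline G)$ is known to be a semiring homomorphism [16, Section 2.4]. It is therefore the largest point of the entanglement-assisted asymptotic spectrum of graphs, as the fractional clique cover number is in the unassisted spectrum.

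The main new ingredient in Theorem V.6 is achievability. For Rényi-type spectral points, which give lower bounds, see [15]. For strong powers, which define the Witsenhausen rate, the theorem provides only upper bounds.

## Appendix A: A graph with $\Sigma(G)<\xi_f(G)$

We use a nine-vector part of the construction of Kochen and Specker [31]; see also [32]. Let $G_0$ be the orthogonality graph of

$$
\begin{array}{lll}
v_1=(1,-1,0),&v_2=(1,1,0),&v_3=(0,0,1),\\
v_4=(1,0,-1),&v_5=(1,0,1),&v_6=(0,1,0),\\
v_7=(1,1,1),&v_8=(-1,1,1),&v_9=(0,1,-1).
\end{array}
$$

For $n$ divisible by $9$, let $G_n$ be the subgraph of $G_0^{\vee n}$ induced by the sequences of uniform composition.

We claim that every representation of $G_0$, with zero subspaces allowed, satisfies

$$
\sum_{x=1}^9\dim S_x\le3\dim\mathcal H.
\tag{A.1}
$$

Let $E:=S_1\oplus S_2\oplus S_3$ and $E':=S_4\oplus S_5\oplus S_6$. A vector in $S_7\cap S_8\cap E\cap E'$ is orthogonal to $S_1,S_2,S_4,S_5$. It therefore lies in $S_3\cap S_6=\{0\}$. Consequently,

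$$
\dim(S_7\cap S_8)\le2\dim\mathcal H-\dim E-\dim E'.
$$

Since $S_9\perp S_7+S_8$, we also have

$$
\dim S_7+\dim S_8+\dim S_9\le\dim\mathcal H+\dim(S_7\cap S_8).
$$

Together these two inequalities give (A.1).

Given a representation of $G_0^{\vee n}$, the spans of the subspaces with a fixed first letter form a representation of $G_0$. Induction on $n$ thus yields $\sum_{\underline x}\dim S_{\underline x}\le3^n\dim\mathcal H$. Extend a representation of $G_n$ by zero subspaces, and apply (II.3). This gives

$$
\xi_f(G_n)\ge3^n/(n+1)^9.
\tag{A.2}
$$

For the other radius, let $\psi_x:=v_x/\|v_x\|$ and $\bar\varrho:=\frac19\sum_x|\psi_x\rangle\langle\psi_x|$. The first six vectors form two orthonormal bases. Moreover, $\langle\psi_7,\psi_8\rangle=1/3$, and $\psi_9$ is orthogonal to both. Hence $\bar\varrho$ has eigenvalues $8/27$, $9/27$ and $10/27$.

Put $\sigma:=\bar\varrho^{1/2}/\operatorname{Tr}\bar\varrho^{1/2}$. We have $|\psi_x\rangle\langle\psi_x|\le\langle\psi_x,\sigma^{-1}\psi_x\rangle\,\sigma$ for each $x$. By the inequality of arithmetic and geometric means,

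$$
\Sigma(G_n)^{1/n}\le\prod_{x=1}^9\langle\psi_x,\sigma^{-1}\psi_x\rangle^{1/9}\le\operatorname{Tr}\bar\varrho\sigma^{-1}=\frac{(\sqrt8+3+\sqrt{10})^2}{27}<3.
$$

Comparison with (A.2) shows that $\Sigma(G_n)<\xi_f(G_n)$ for all large $n$. $\square$
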